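# Existence of competitive equilibria with increasing Lipschitz utilities in Banach lattices and porosity

Claude

*Autonomous unpublished manuscript*

We study exchange economies whose agents form the unit interval, whose commodity space is a separable Banach lattice $X$, and whose utility functions are increasing, uniformly Lipschitz and measurable in the agent. For every fixed nonzero integrable endowment we prove a dichotomy in the Lipschitz metric. If $X$ is lattice isomorphic to an AL-space, then the utility profiles without a competitive equilibrium form a porous set. Otherwise the profiles with an equilibrium form a σ-porous set. No compactness, convexity of preferences or weak continuity is assumed. For finitely many agents with concave increasing Lipschitz utilities, we obtain equilibria outside a σ-porous set in two settings: exchange in σ-Dedekind complete lattices, and bounded convex production, with free disposal and a closed aggregate set, in KB-spaces.

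## 1. Introduction

A minimization problem on a noncompact set may have no solution, and yet most problems in a given class are often solvable [6, 8]. Rubinov and Zaslavski [17] proved this for increasing cost functions, that is, functions satisfying $f(x)\le f(y)$ whenever $x\le y$. Zaslavski [20] then showed that the exceptional set is σ-porous. He works in an ordered Banach space with the following property:

(A) every norm bounded monotone sequence converges.

Banach lattices with this property are called KB-spaces. The motivation given in [20] is that utility and production functions are increasing. The basic existence problem for such functions, however, concerns competitive equilibrium, where many agents optimize at once under constraints that depend on an unknown price. We ask whether typical utility functions can replace compactness in this problem too.

Aumann [4] proved that a market with a continuum of agents and finitely many goods has an equilibrium, even if preferences are not convex. The infinite-dimensional extensions require substantial additional hypotheses. Khan and Yannelis [11] use convex preferences and weakly compact consumption sets. Ostroy and Zame [15] study thick markets in spaces of measures, with weak* continuous preferences. Podczeck [16] removes convexity by requiring many agents of every type. Khan and Sagara [10] use a saturated measure space, which excludes the Lebesgue interval, together with weakly compact consumption sets and a positive cone with interior points; see also [9]. In separable reflexive lattices, existence is known under suitable uniform bounds on marginal rates of substitution [2]. Nonseparable spaces present further obstructions [18].

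We keep Aumann's interval of agents, his measurability assumption, and the whole positive cone as the consumption set. For increasing, uniformly Lipschitz utilities we determine all separable Banach lattices in which his theorem holds for the typical economy. *They are exactly the lattices isomorphic to AL-spaces*, such as $\ell_1$ and $L_1[0,1]$. In these spaces the economies without an equilibrium form a porous set. In all the others, including $\ell_2$, $L_2[0,1]$ and $C[0,1]$, the economies with an equilibrium form a σ-porous set (Theorem 4.1). Thus, in the latter spaces, any hypothesis that guarantees existence can hold only for a σ-porous set of Lipschitz profiles.

The positive half rests on a well-posedness theorem. In a separable AL-space, if marginal utilities lie between two fixed positive constants, then outside a σ-porous set every sequence of approximate equilibrium allocations has a subsequence converging in norm to an exact one (Theorem 3.1). The exceptional set can be nonempty (Example 4.3). These results concern most economies rather than all, so they do not contain the theorems cited above. We know of no earlier generic existence theorem of this kind. Generic nonexistence with respect to endowments, in finite economies, was found by Araujo and Monteiro [3].

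Compactness is an obstacle for finitely many agents as well. Mas-Colell's theorem [12] assumes that the set of attainable utility vectors is closed. Araujo [1] showed that in $\ell_\infty$ equilibria can fail to exist without the impatience assumed by Bewley [5]. Theorem 5.1 shows that typical concave increasing Lipschitz utilities need neither assumption in an exchange economy on a σ-Dedekind complete lattice. For the bounded production economies described in Section 5, the corresponding statement holds for all technologies if and only if $X$ has property (A).

Several tools are borrowed. We use the two-topology scheme of [8, 19, 20], Bewley's finite-dimensional approximation [5], and Negishi's welfare weights [14]. The idea that dispersed tastes remove ties in demand is classical [13]. The functional $\lambda$ and the correction of almost monotone sequences in Section 5 come from [17, 20].

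We use porosity with respect to a pair of metrics, as introduced in [19]. Let $d_w\le d_s$ be metrics on a set $Y$. A set $E\subset Y$ is *porous with respect to* $(d_w,d_s)$ if there are $\alpha,r_0>0$ such that, for all $y\in Y$ and $r\in(0,r_0]$, some $\bar y\in Y$ satisfies
$$d_s(y,\bar y)\le r,\qquad \{y'\in Y:d_w(y',\bar y)\le\alpha r\}\cap E=\emptyset. \tag{1.1}$$
A countable union of such sets is *σ-porous*. It is then σ-porous, and hence of the first category, for each of the two metrics separately.

## 2. Well-posedness of economies with increasing utility functions

Let $X$ be a real Banach lattice with positive cone $X_+$. Denote by $\mathrm{Lip}_0$ the space of Lipschitz functions $f:X_+\to\mathbb R$ with $f(0)=0$, and by $\mathcal M$ the set of its increasing members. Let $\|f\|_s$ be the Lipschitz constant of $f$, and put
$$\|f\|_w=\sup_{y\in X_+}\frac{|f(y)|}{1+\|y\|}.$$
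For $p\in X_+^*$ and $z\in X_+$, the budget set is $B(p,z)=\{y\in X_+:p(y)\le p(z)\}$.

In Sections 2–4, $X$ is separable and $T=[0,1]$ carries Lebesgue measure $\mu$. Unmarked integrals are over $t\in T$. Let $L_1^+$ be the set of Bochner integrable maps $x:T\to X_+$, with the distance given by $\|x\|_1=\int\|x_t\|$. Fix an endowment $e\in L_1^+$ with $\omega=\int e_t\ne0$, and set $\beta=1+\|e\|_1$.

An *economy* is a family $u=(u_t)_{t\in T}$ in $\mathcal M$ such that $\sup_t\|u_t\|_s<\infty$ and $t\mapsto u_t(y)$ is measurable for each $y$. We identify families that agree almost everywhere. Let $\mathcal E$ be the set of all economies, and let $\mathcal E^{(\mathrm{co})}$ consist of those with concave $u_t$. Define
$$d_s(u,v)=\operatorname*{ess\,sup}_t\|u_t-v_t\|_s,\qquad d_w(u,v)=\frac1\beta\int\|u_t-v_t\|_w(1+\|e_t\|). \tag{2.1}$$
The norms here are measurable in $t$ by separability. We have $d_w\le d_s$, and both spaces are complete for $d_s$.

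An *equilibrium* of $u$ is a pair $(x,p)\in L_1^+\times X_+^*$ such that $p(\omega)>0$, $\int x_t=\omega$, and $x_t$ maximizes $u_t$ on $B(p,e_t)$ for almost every $t$.

Until the end of Section 3, $X$ is an *AL-space*, which means that its norm is additive on $X_+$. There is then $\mathbf 1\in X^*$ with $\mathbf 1(y)=\|y\|$ on $X_+$, and the dual unit ball is $[-\mathbf 1,\mathbf 1]$. Fix $0<a<b$ and put
$$m=b/a,\qquad \rho=(b-a)/2.$$
Let $\mathcal M_{a,b}$ consist of those $f\in\mathrm{Lip}_0$ for which
$$a\|h\|\le f(y+h)-f(y)\le b\|h\|\qquad(y,h\in X_+). \tag{2.2}$$
Comparing $f(y)$ and $f(z)$ with $f(y\wedge z)$ shows that $\mathcal M_{a,b}$ is exactly the closed $\|\cdot\|_s$-ball with center $\frac{a+b}2\mathbf 1$ and radius $\rho$. In particular, its members are $b$-Lipschitz. We write $\mathcal E_{a,b}$ and $\mathcal E^{(\mathrm{co})}_{a,b}$ for the corresponding sets of economies. They are complete for $d_s$. They are also complete for $d_w$, as one sees by passing to almost everywhere convergent subsequences.

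The set of prices
$$P=\{p\in X^*:m^{-1}\mathbf 1\le p\le\mathbf 1\}$$
is a closed ball of $X^*$. We give it the weak* topology, which is compact and metrizable. For $u\in\mathcal E_{a,b}$ and $p\in P$, set
$$V_t(u,p)=\sup\{u_t(y):y\in B(p,e_t)\}.$$
On $B(p,e_t)$ we have $\|y\|\le m\|e_t\|$, so $0\le V_t(u,p)\le bm\|e_t\|$. If $e_t\neq0$, the supremum may be restricted to those $y$ in a countable dense set for which $p(y)<p(e_t)$. Hence $V_t$ is measurable in $t$.

The same observation shows that, if $p_n\to p$ and $u^n_t\to u_t$ pointwise for every $t$, then $\liminf_n V_t(u^n,p_n)\ge V_t(u,p)$. By dominated convergence,
$$\int\big(V_t(u,p)-V_t(u^n,p_n)\big)^+\longrightarrow0. \tag{2.3}$$
We also have
$$\big(p(e_t-y)\big)^+\le a^{-1}\big(V_t(u,p)-u_t(y)\big)^+\qquad(y\in X_+). \tag{2.4}$$
Indeed, if $p(y)<p(e_t)$, choose $h\ge0$ with $p(h)=p(e_t-y)$. Then $V_t(u,p)\ge u_t(y+h)\ge u_t(y)+a\,p(h)$.

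For $(x,p)\in L_1^+\times P$, define
$$G_u(x,p)=\int\big(V_t(u,p)-u_t(x_t)\big)^++\Big\|\int x_t-\omega\Big\|.$$
Call $(x,p)$ *admissible* if $x_t\in B(p,e_t)$ almost everywhere. An admissible pair with $G_u(x,p)\le\delta$ is a *δ-equilibrium* of $u$. Every 0-equilibrium is an equilibrium. For admissible pairs, the bound on budget sets gives
$$|G_u(x,p)-G_v(x,p)|\le2m\beta\,d_w(u,v). \tag{2.5}$$

**Lemma 2.1.** *If $(x,q)$ is an equilibrium of $u\in\mathcal E_{a,b}$, then $(x,p)$ is a 0-equilibrium for some $p\in P$.*

*Proof.* For some $t$ with $q(e_t)>0$, the function $u_t\ge a\|\cdot\|$ is bounded on $B(q,e_t)$. Therefore $\inf\{q(h):h\ge0,\ \|h\|=1\}>0$. Rescale $q$ so that this infimum is $1/m$, and put $p=q\wedge\mathbf 1\in P$. Thus
$$p(y)=\inf\{q(y-h)+\|h\|:0\le h\le y\}\qquad(y\in X_+).$$
If $p(y)<q(e_t)$, we can choose $h\in[0,y]$ and $h'\ge0$ with $\|h'\|>m\|h\|$ and $q(y-h+h')\le q(e_t)$. By (2.2), $u_t(y-h+h')>u_t(y)$. Consequently, for almost every $t$,
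$$p(y)<q(e_t)\ \Longrightarrow\ u_t(y)<u_t(x_t). \tag{2.6}$$
In particular $p(x_t)\ge q(e_t)\ge p(e_t)$. Integration shows that equality holds almost everywhere. Now (2.6) gives $V_t(u,p)\le u_t(x_t)$. □

Put $c_0=1+(b+1)m(1+1/a)$.

**Lemma 2.2.** *Let $u\in\mathcal E_{a,b}$ and $G_u(x,p)\le\delta$. Then $u$ has a $c_0\delta$-equilibrium $(y,p)$ with $\|x-y\|_1\le c_0\delta$.*

*Proof.* By (2.4),
$$\int\big(p(x_t-e_t)\big)^+=p\Big(\int x_t-\omega\Big)+\int\big(p(e_t-x_t)\big)^+\le(1+1/a)\delta.$$
Let $y_t=x_t$ if $p(x_t)\le p(e_t)$, and $y_t=p(e_t)x_t/p(x_t)$ otherwise. Then $(y,p)$ is admissible and $\|x-y\|_1\le m(1+1/a)\delta$. Finally, $G_u(y,p)\le\delta+(b+1)\|x-y\|_1$. □

We use Aumann's theorem [4] in the following form. *If $X=\mathbb R^N$, all coordinates of $\omega$ are positive, and the functions $u_t$ are continuous, strictly increasing and measurable in $t$, then an equilibrium exists.*

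**Proposition 2.3.** *Every $u\in\mathcal E_{a,b}$ has a δ-equilibrium for every $\delta>0$.*

*Proof.* Represent $X$ as an $L_1$-space by Kakutani's theorem, and approximate by simple functions. We obtain finite-dimensional sublattices $Y_n$ and simple maps $e^n:T\to(Y_n)_+$ such that:

- $\operatorname{dist}(y,(Y_n)_+)\to0$ for each $y\in X_+$;
- $e^n\to e$ in $\|\cdot\|_1$ and almost everywhere;
- $\int e^n_t$ is an interior point of $(Y_n)_+$ in $Y_n$.

The last condition is achieved by adding a small interior vector.

By Aumann's theorem, the restriction of $u$ to $Y_n$, with endowment $e^n$, has an equilibrium $(x^n,p_n)$. By Lemma 2.1, applied in $Y_n$, we may assume that $m^{-1}\mathbf 1\le p_n\le\mathbf 1$ there. Since this condition describes a ball, the Hahn–Banach theorem extends $p_n$ to a member of $P$. Pass to a subsequence with $p_n\to p$.

For almost every $t$ the following holds. If $p(y)<p(e_t)$ and $y_n\in(Y_n)_+$ tends to $y$, then $p_n(y_n)<p_n(e^n_t)$ for large $n$, and so $u_t(x^n_t)\ge u_t(y_n)$. Hence $\liminf_n u_t(x^n_t)\ge V_t(u,p)$. Dominated convergence gives $G_u(x^n,p)\to0$, and Lemma 2.2 applies. □

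We call $u\in\mathcal E_{a,b}$ *well posed* if it has the following property. Whenever $u^n\in\mathcal E_{a,b}$, $d_w(u^n,u)\to0$, $\delta_n\to0$, and $(x^n,p_n)$ is a $\delta_n$-equilibrium of $u^n$, some subsequence of $(x^n,p_n)$ converges in $L_1^+\times P$ to an equilibrium of $u$. By Lemma 2.1 and Proposition 2.3, the equilibrium allocations of a well-posed economy form a nonempty norm compact set.

Fix a dense sequence $\zeta_0=0,\zeta_1,\dots$ in $X_+$, and put
$$\Delta_n(y)=\operatorname{dist}\big(y,\operatorname{conv}\{\zeta_0,\dots,\zeta_n\}\big),\qquad \phi_j(y)=\|\zeta_j\|-\|y-\zeta_j\|.$$
The functions $-\Delta_n$ and $\phi_j$ are concave and 1-Lipschitz, and they vanish at $0$. For integers $k\ge1$ and $j\ge0$, let $\mathcal O_k$ and $\mathcal O_{jk}$ consist of the economies $u\in\mathcal E_{a,b}$ with the following properties, respectively:

(P1) there are $n$ and $\delta>0$ such that $\int\Delta_n(x_t)\le1/k$ for every δ-equilibrium $(x,p)$ of $u$;

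(P2) there is $\delta>0$ such that the functions $\phi_j\circ x$, where $(x,p)$ ranges over the δ-equilibria of $u$, are covered by finitely many closed balls of radius $1/k$ in $L_1(\mu)$.

**Proposition 2.4.** *An economy that belongs to all the sets $\mathcal O_k$ and $\mathcal O_{jk}$ is well posed.*

*Proof.* By (2.5), it suffices to consider admissible pairs $(x^l,p_l)$ with $G_u(x^l,p_l)\to0$. By (P2), each sequence $(\phi_j\circ x^l)_l$ is totally bounded in $L_1(\mu)$. After a diagonal extraction, all these sequences converge.

Given $k$, take $n$ from (P1). Choose $J$ so that every point of $\operatorname{conv}\{\zeta_0,\dots,\zeta_n\}$ is within $1/k$ of some $\zeta_j$ with $j\le J$. Since $\|y-y'\|\le2\|y-\zeta_j\|+|\phi_j(y)-\phi_j(y')|$ for each $j$, we have
$$\|y-y'\|\le2\Delta_n(y)+\frac2k+\sum_{j\le J}|\phi_j(y)-\phi_j(y')|.$$
Thus $\limsup_{l,l'}\|x^l-x^{l'}\|_1\le4/k$ for every $k$, and $x^l$ converges to some $x\in L_1^+$ with $\int x_t=\omega$.

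Along a further subsequence, $p_l\to p$, and almost everywhere $x^l_t\to x_t$ and $V_t(u,p_l)-u_t(x^l_t)\to0$. It follows that $p(x_t)\le p(e_t)$ and $u_t(x_t)=\lim_l V_t(u,p_l)\ge V_t(u,p)$. □

## 3. A variational principle for equilibria

**Theorem 3.1.** *Let $X$ be a separable AL-space, let $0<a<b$, and let $\mathcal A$ be either $\mathcal E_{a,b}$ or $\mathcal E^{(\mathrm{co})}_{a,b}$. The economies in $\mathcal A$ that are not well posed form a σ-porous subset of $\mathcal A$ with respect to $(d_w,d_s)$.*

*Proof.* By Proposition 2.4, it suffices to show that each of the sets $\mathcal A\setminus\mathcal O_k$ and $\mathcal A\setminus\mathcal O_{jk}$ is porous.

Let $u\in\mathcal A$, $0<r\le\min\{1,\rho\}$ and $\kappa=r/2$. Define
$$v_t=\Big(1-\frac\kappa\rho\Big)u_t+\frac\kappa\rho\cdot\frac{a+b}2\,\mathbf 1.$$
Then $d_s(u,v)\le\kappa$, and $v_t$ is within $\rho-\kappa$ of the center of the ball $\mathcal M_{a,b}$. Adding to $v$ a measurable family of concave κ-Lipschitz functions vanishing at $0$ therefore gives a member of $\mathcal A$ within $d_s$-distance $r$ of $u$.

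For each of (P1) and (P2), we will find such a member $\bar u$ that has the property with $2\delta$ in place of $\delta$, where $\delta/r$ does not depend on $u$ or $r$. By (2.5), every economy within $d_w$-distance $\delta/(2m\beta)$ of $\bar u$ then has the property with $\delta$. This proves porosity.

*Step 1: property (P1).* Put
$$\delta=\frac{\kappa}{4kbm(1+1/a)},\qquad u^n_t=v_t-\kappa\Delta_n.$$
We claim that some $u^n$ can serve as $\bar u$. Otherwise each $u^n$ has a $2\delta$-equilibrium $(x^n,p_n)$ with $\int\Delta_n(x^n_t)>1/k$. Pass to a subsequence with $p_n\to p$.

Since $\Delta_n(y)\le\|y\|$ and $\kappa\le b$, there is a multiple $y^n_t\in[0,x^n_t]$ of $x^n_t$ such that
$$\|x^n_t-y^n_t\|=\kappa\Delta_n(x^n_t)/b. \tag{3.1}$$
By (2.2), $v_t(y^n_t)\ge u^n_t(x^n_t)$. As $u^n_t\to v_t$ pointwise, (2.3) gives
$$\int\big(V_t(v,p)-v_t(y^n_t)\big)^+\le\int\big(V_t(u^n,p_n)-u^n_t(x^n_t)\big)+o(1)\le2\delta+o(1).$$
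Hence, by (2.4),
$$p\Big(\omega-\int y^n_t\Big)\le\frac{2\delta}a+o(1).$$
On the other hand, (3.1) and $p\ge m^{-1}\mathbf 1$ imply
$$p\Big(\omega-\int y^n_t\Big)=p\Big(\omega-\int x^n_t\Big)+\int p(x^n_t-y^n_t)\ge-2\delta+\frac{\kappa}{kbm}.$$
Thus $\kappa/(kbm)\le2\delta(1+1/a)$, contrary to the choice of $\delta$.

*Step 2: property (P2).* Write $\phi=\phi_j$. Fix an integer $N\ge12km\beta$, independent of $u$ and $r$, and put
$$\tau=\frac\kappa{N+1},\qquad\delta=\frac{\tau}{36c_0k},\qquad v^i_t=v_t+i\tau\phi\quad(0\le i\le N+1).$$
Let $\xi_n(t)-1$ be the $n$th digit of $t$ in base $N$. For $1\le i\le N$,
$$\int_{\{\xi_n=i\}}g\longrightarrow\frac1N\int g\qquad(g\in L_1(\mu)). \tag{3.2}$$
This is clear for indicators of $N$-adic intervals, and follows in general by density. Now set
$$u^n_t=v_t^{\xi_n(t)}.$$

Suppose that no $u^n$ can serve as $\bar u$. Then each $u^n$ has infinitely many $2\delta$-equilibria for which the functions $\phi\circ x$ are at mutual distances greater than $1/k$. Fix a metric on the compact space $P$. Two of these pairs, say $(x^n,p_n)$ and $(\tilde x^n,\tilde p_n)$, have prices within $1/n$ of each other. Along a subsequence we therefore have
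$$p_n\to p,\qquad\tilde p_n\to p,\qquad\|\phi\circ x^n-\phi\circ\tilde x^n\|_1>1/k. \tag{3.3}$$

For this price $p$, define
$$q^i(t)=\tau^{-1}\big(V_t(v^{i+1},p)-V_t(v^i,p)\big)\quad(0\le i\le N),\qquad Q_n(t)=q^{\xi_n(t)}(t).$$
A supremum of affine functions of $i$ is convex in $i$, and $|\phi|\le m\|e_t\|$ on $B(p,e_t)$. Hence
$$-m\|e_t\|\le q^0(t)\le\dots\le q^N(t)\le m\|e_t\|. \tag{3.4}$$

Applying (2.3) to each of the finitely many economies $v^i$, we get $G_{u^n}(x^n,p)\le3\delta$ for large $n$. Lemma 2.2 provides a $3c_0\delta$-equilibrium $(y^n,p)$ of $u^n$ with $\|x^n-y^n\|_1\le3c_0\delta$. Put $g_n(t)=V_t(u^n,p)-u^n_t(y^n_t)\ge0$. If $\xi_n(t)=i$, then, since $y^n_t\in B(p,e_t)$,
$$V_t(v^{i\pm1},p)\ge V_t(v^i,p)-g_n(t)\pm\tau\phi(y^n_t).$$
Equivalently,
$$q^{i-1}(t)-g_n(t)/\tau\le\phi(y^n_t)\le q^i(t)+g_n(t)/\tau.$$
Consequently
$$\|\phi\circ x^n-Q_n\|_1\le\sum_{i=1}^N\int_{\{\xi_n=i\}}(q^i-q^{i-1})+\frac{3c_0\delta}\tau+3c_0\delta.$$
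By (3.2), the sum tends to $N^{-1}\int(q^N-q^0)$, which is at most $2m\beta/N$ by (3.4). Since $\tau\le1$,
$$\limsup_n\|\phi\circ x^n-Q_n\|_1\le\frac{2m\beta}N+\frac{6c_0\delta}\tau\le\frac1{3k}.$$
The same estimate holds for $\tilde x^n$, with the same functions $Q_n$. This contradicts (3.3) and completes the proof. □

## 4. Spaces of economies with a continuum of agents

**Theorem 4.1.** *Let $X$ be a separable Banach lattice, let $e\in L_1^+$ be nonzero, and let $\mathcal A$ be either $\mathcal E$ or $\mathcal E^{(\mathrm{co})}$.*

1. *If $X$ is lattice isomorphic to an AL-space, then the economies without an equilibrium form a porous subset of $\mathcal A$ with respect to $(d_s,d_s)$.*
2. *Otherwise the economies with an equilibrium form a σ-porous subset of $\mathcal A$ with respect to $(d_w,d_s)$, and hence with respect to $(d_s,d_s)$.*

*In particular, the economies with an equilibrium are residual in $(\mathcal A,d_s)$ if and only if $X$ is lattice isomorphic to an AL-space.*

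*Proof.* (1) An equivalent norm on $X$ gives a bi-Lipschitz equivalent metric $d_s$, so we may assume that $X$ is an AL-space. Let $u\in\mathcal A$ and $r\in(0,1]$. The economy $(u_t+\frac r2\mathbf 1)_t$ belongs to $\mathcal A\cap\mathcal E_{a,b}$, where $a=r/2$ and $b=r+\sup_t\|u_t\|_s$. By Theorem 3.1 and Baire's theorem, some $v\in\mathcal A\cap\mathcal E_{a,b}$ within $d_s$-distance $r/4$ of it has an equilibrium $(x,p)$. Define
$$\bar u_t(y)=v_t(y)+\frac r4\big(\|x_t\|-\|y-x_t\|\big).$$
These functions are increasing because $r/4<a$. Thus $\bar u\in\mathcal A$, and $d_s(u,\bar u)\le r$.

Suppose that $d_s(u',\bar u)\le r/4$. For almost every $t$ and all $y\in B(p,e_t)$,
$$u'_t(y)-u'_t(x_t)\le\bar u_t(y)-\bar u_t(x_t)+\frac r4\|y-x_t\|=v_t(y)-v_t(x_t)\le0.$$
Hence $(x,p)$ is an equilibrium of $u'$.

(2) We first note that $0$ lies in the closed convex hull of the positive unit vectors. Otherwise separation would give $f\in X^*$ with $f(h)\ge\|h\|$ on $X_+$. Then $y\mapsto f(|y|)$ would be an equivalent AL-norm.

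For $k\ge1$, let $\mathcal D_k$ consist of those $v\in\mathcal A$ for which $\|v_t\|_s\le k$ almost everywhere and the following holds. There are $p\in X_+^*$ with $\|p\|=1$ and a measurable set $S$ with $\mu(S)\ge1/k$ such that, for each $t\in S$, we have $p(e_t)\ge1/k$ and $v_t$ has a maximizer $x_t$ on $B(p,e_t)$ with $\|x_t\|\le k$. Every economy with an equilibrium belongs to some $\mathcal D_k$. We show that $\mathcal D_k$ is porous.

Let $u\in\mathcal A$ and $r\in(0,1]$. By the first observation, there is a simple map $h:T\to X_+$ with
$$\|h_t\|=1,\qquad\Big\|\int h_t\Big\|\le\frac r{2k^4}. \tag{4.1}$$
Choose a simple map $f:T\to X_+^*$ with $\|f_t\|=f_t(h_t)=1$, and set $\bar u_t=u_t+rf_t$. Then $\bar u\in\mathcal A$, $d_s(u,\bar u)\le r$, and
$$\bar u_t(y+h_t)\ge\bar u_t(y)+r\qquad(y\in X_+).$$

Let $v\in\mathcal D_k$, with $p$, $S$ and $x_t$ as above. Put $\epsilon_t=\|v_t-\bar u_t\|_w$ and $s_t=k\,p(h_t)$. We claim that, for almost every $t\in S$,
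$$r\le2(k+2)\epsilon_t+k^2s_t. \tag{4.2}$$
This is obvious if $s_t>1$. If $s_t\le1$, then $p(h_t)\le s_tp(e_t)$, so $(1-s_t)x_t+h_t\in B(p,e_t)$. Therefore
$$v_t(x_t)\ge v_t(x_t+h_t)-k^2s_t\ge v_t(x_t)+r-2(k+2)\epsilon_t-k^2s_t,$$
which proves (4.2).

Integrating over $S$ and using $s_t\ge0$ and (4.1), we obtain
$$\frac rk\le2(k+2)\beta\,d_w(v,\bar u)+\frac r{2k}.$$
Thus $d_w(v,\bar u)\ge r/(4k(k+2)\beta)$ for all $v\in\mathcal D_k$, as required. The last assertion of the theorem follows from the completeness of $(\mathcal A,d_s)$. □

**Remark 4.2.** Market clearing was not used in (2). For $u\notin\bigcup_k\mathcal D_k$, no price $p\in X^*_+$ with $p(\omega)>0$ admits a measurable choice of optimal bundles for almost all agents. Replacing the Bochner integral of allocations by a weaker integral therefore does not restore existence.

**Example 4.3.** The exceptional sets in Theorems 3.1 and 4.1(1) can be nonempty. We use a thin market in the spirit of [15]. Let $X=L_1[0,1]$, let $e_t$ be the constant function $1$, and put
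$$u_t(y)=\int_0^1(2-|s-t|)\,y(s)\,ds.$$
Then $u\in\mathcal E^{(\mathrm{co})}_{1,2}$. Suppose that $(x,p)$ is an equilibrium. By Lemma 2.1, we may take $p\in L_\infty$ with $1/2\le p\le1$. Put $\bar p=\int_0^1p$.

Every agent can afford $\bar p\,\chi_I/\int_Ip$ for each interval $I$. Shrinking $I$ to a Lebesgue point $t$ of $p$ gives $u_t(x_t)\ge2\bar p/p(t)$ almost everywhere. By Jensen's inequality, $\int u_t(x_t)\ge2$. But $u_t(y)<2\|y\|$ for $y\ne0$, and $\|x\|_1=1$. This is a contradiction.

## 5. Spaces of economies with finitely many agents

Now $X$ is any Banach lattice, not necessarily separable. The functional of [17, 20] takes the form $\lambda(y)=\|y^+\|$. It is increasing, sublinear and 1-Lipschitz, and
$$\lambda(y)=\max\{p(y):p\in X_+^*,\ \|p\|\le1\}. \tag{5.1}$$

There are $n$ agents. Let $\mathcal C$ be the set of $n$-tuples $u=(u_i)$ of concave members of $\mathcal M$, with
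$$d_s(u,u')=\max_i\|u_i-u'_i\|_s,\qquad d_w(u,u')=\max_i\|u_i-u'_i\|_w.$$
Agent $i$ can bring to the market any bundle from a set $Z_i\subset X_+$. We call $(Z_i)$ a *technology* if:

- each $Z_i$ is bounded and convex and contains a vector $e_i\ne0$;
- $0\le y\le z\in Z_i$ implies $y\in Z_i$;
- the set $Z=Z_1+\dots+Z_n$ is closed.

An *equilibrium* consists of $p\in X^*_+$, $x_i\in X_+$ and $z_i\in Z_i$ such that $\sum x_i=\sum z_i$, $p(z_i)=\sup p(Z_i)>0$, and $x_i$ maximizes $u_i$ on $B(p,z_i)$.

Pure exchange is the case $Z_i=[0,e_i]$. In that case the unused bundle $\sum(e_i-z_i)$ has price zero. Adding it to $x_1$ gives an equilibrium with $\sum x_i=\sum e_i$.

**Theorem 5.1.** *Fix a technology, and assume that one of the following holds:*

1. *$X$ is σ-Dedekind complete and $Z_i=[0,e_i]$ for all $i$;*
2. *$X$ has property (A).*

*Then the profiles without an equilibrium form a σ-porous subset of $\mathcal C$ with respect to $(d_w,d_s)$. Conversely, if $X$ fails (A), there is a technology with $n=1$ for which the profiles with an equilibrium form a σ-porous set.*

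Give $X^n$ the maximum norm and the product order, and put
$$K=\Big\{x\in X_+^n:\sum_ix_i\in Z\Big\}.$$
This set is closed, bounded and convex. By the Riesz decomposition property, $0\le y\le x\in K$ implies $y\in K$. In both cases of the theorem we have

(L) every increasing sequence in $K$ has an upper bound in $K$.

Indeed, we can take the supremum in the first case and the limit in the second.

Let $\Theta$ be the simplex of probability vectors in $\mathbb R^n$. Write $u(x)=(u_i(x_i))_i$ and $W_u(\theta)=\sup_{x\in K}\theta\cdot u(x)$. Let $U$ be the closure of
$$\{v\in\mathbb R^n_+:v\le u(x)\text{ for some }x\in K\}.$$
It is compact and convex, and $W_u(\theta)=\max_{v\in U}\theta\cdot v$. Consider the following properties of $u$:

(P3) $\lim_{s\to\infty}u_j(se_i)/s>0$ for all $i,j$;

(P4) if $\theta\in\Theta$ has positive coordinates, $v\in U$ and $\theta\cdot v=W_u(\theta)$, then $u(x)\ge v$ for some $x\in K$.

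The next lemma is a version of the classical argument of [12, 14].

**Lemma 5.2.** *A profile $u\in\mathcal C$ with (P3) and (P4) has an equilibrium.*

*Proof.* Let $L\ge\max_i\|u_i\|_s$, and give $Q=\{p\in X_+^*:\|p\|\le L\}$ the weak* topology. The functions
$$H_i(\theta,p)=\sup_{y\in X_+}\{\theta_iu_i(y)-p(y)\}+\sup p(Z_i)$$
take values in $[0,\infty]$, are lower semicontinuous on $\Theta\times Q$, and are convex in $p$. Clearly $\sum_iH_i(\theta,p)\ge W_u(\theta)$.

We show that equality holds for some $p$. Given $y\in X_+^n$ and $z\in Z$, write $(\sum y_i)\wedge z=\sum x_i$ with $0\le x_i\le y_i$. Then $x\in K$ and $\|y_i-x_i\|\le\lambda(\sum_j y_j-z)$. By (5.1),
$$\min_{p\in Q}\Big\{\theta\cdot u(y)-p\Big(\sum_iy_i-z\Big)\Big\}\le\theta\cdot u(x)\le W_u(\theta).$$
The expression in braces is concave in $(y,z)$, and is affine and continuous on the compact convex set $Q$. The minimax theorem [7] therefore allows us to interchange the minimum with the supremum over $(y,z)$. This gives the required $p$.

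The set
$$\Gamma=\Big\{(\theta,v,p)\in\Theta\times U\times Q:\sum_iH_i(\theta,p)\le\theta\cdot v\Big\}$$
is thus compact, with nonempty convex sections $\Gamma_\theta$. On $\Gamma$ we have $\sum_iH_i=\theta\cdot v=W_u(\theta)$. Finite lower semicontinuous functions with a continuous sum are continuous, and convex functions with a constant sum are affine. Hence $s=(H_i-\theta_iv_i)_i$ is continuous on $\Gamma$ and affine on each section.

It follows that $S(\theta)=s(\Gamma_\theta)$ has a compact graph and nonempty convex values. Each $s\in S(\theta)$ satisfies $\sum s_i=0$, and $s_i\ge0$ whenever $\theta_i=0$. Apply Kakutani's fixed point theorem, on the product of $\Theta$ and a large cube, to
$$(\theta,s)\mapsto\Big(\operatorname*{argmax}_{\theta'\in\Theta}\theta'\cdot s\Big)\times S(\theta).$$
At a fixed point, $\theta_i>0$ implies $s_i=\max_js_j\ge0$. Thus $s\ge0$, and so $s=0$.

We have found $(\theta,v,p)\in\Gamma$ with $H_i(\theta,p)=\theta_iv_i$ for all $i$. Take $j$ with $\theta_j>0$. Since $H_j$ is finite, (P3) gives $p(e_i)>0$ for all $i$. Hence $\theta_iv_i\ge\sup p(Z_i)>0$, and (P4) gives $x\in K$ with $u(x)\ge v$. Write $\sum x_i=\sum z_i$ with $z_i\in Z_i$. For all $y\in X_+$,
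$$\theta_i\big(u_i(y)-u_i(x_i)\big)\le p(y)-\sup p(Z_i). \tag{5.2}$$
Taking $y=x_i$ gives $p(x_i)\ge\sup p(Z_i)\ge p(z_i)$. Summation forces equality throughout, and then (5.2) shows that $x_i$ is optimal. □

For an integer $k\ge1$, let $\mathcal C_k$ consist of the profiles with the following property:

(P5) there are a compact set $C\subset X_+^n$ and $\delta>0$ such that, whenever $\theta\in\Theta$, $\min_i\theta_i\ge1/k$, $x\in K$ and $\theta\cdot u(x)\ge W_u(\theta)-\delta$, some $y\in[0,x]$ satisfies
$$\operatorname{dist}(y,C)\le1/k,\qquad u_i(y_i)\ge u_i(x_i)-1/k\quad\text{for all }i.$$

**Lemma 5.3.** *If (L) holds, then every $u\in\bigcap_k\mathcal C_k$ has (P4).*

*Proof.* Let $\theta$ and $v$ be as in (P4), and let $L\ge\max_i\|u_i\|_s$. Choose successively integers $k_j$, with associated $C^j$ and $\delta_j$ from (P5), so that $\epsilon_j=1/k_j$ satisfies
$$\epsilon_1\le\min_i\theta_i,\qquad2\epsilon_{j+1}\le\min\{\epsilon_j,\delta_j\}.$$
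For each $N$, take $y^{N,N+1}\in K$ with $u_i(y_i^{N,N+1})\ge v_i-2\epsilon_{N+1}$ for all $i$. Applying (P5) for $j=N,N-1,\dots,1$, we obtain $y^{N,j}\in K$ and $c^{N,j}\in C^j$ with
$$y^{N,j}\le y^{N,j+1},\qquad\|y^{N,j}-c^{N,j}\|\le\epsilon_j,\qquad u_i(y_i^{N,j})\ge v_i-2\epsilon_j.$$
Along a diagonal subsequence, $c^{N,j}\to c^j$ for every $j$. The limits satisfy
$$\operatorname{dist}(c^j,K)\le\epsilon_j,\qquad\|(c^j-c^{j+1})^+\|\le2\epsilon_j,\qquad u_i(c^j_i)\ge v_i-(L+2)\epsilon_j.$$

Following the proof of [20, Proposition 2.1], put
$$y^j=\Big(c^j-\sum_{l\ge j}(c^l-c^{l+1})^+\Big)^+.$$
This sequence is increasing, and $\|y^j-c^j\|\le4\epsilon_j$. For $l\ge j$ we have $0\le y^j\le c^l$. For any $x'\in K$, the point $y^j\wedge x'$ belongs to $K$ and is within $\|c^l-x'\|$ of $y^j$. Hence $\operatorname{dist}(y^j,K)\le\epsilon_l$ for all $l\ge j$, and so $y^j\in K$.

By (L), the sequence has an upper bound $x\in K$. Then $u_i(x_i)\ge\lim_ju_i(y^j_i)\ge v_i$. □

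**Lemma 5.4.** *Each set $\mathcal C\setminus\mathcal C_k$ is σ-porous with respect to $(d_w,d_s)$.*

*Proof.* Fix an integer $L\ge1$. We show that
$$E=\{f\in\mathcal C\setminus\mathcal C_k:\max_i\|f_i\|_s\le L\}$$
is porous. Put $R=1+\sup_{z\in Z}\|z\|$ and $\alpha=(14k^2R(L+1))^{-1}$. Let $u\in\mathcal C$ and $r\in(0,1]$. We may assume that some $f\in E$ satisfies $d_w(f,u)\le\alpha r$, since otherwise $\bar u=u$ works. Set
$$\kappa=\frac r{L+1},\qquad\delta=2\alpha rR=\frac\kappa{7k^2}.$$

Since $f(K)$ is bounded in $\mathbb R^n$, there is a finite set $F\subset K$ containing $0$ such that $\max_{x\in F}\theta\cdot f(x)\ge W_f(\theta)-\delta$ for all $\theta\in\Theta$. Define
$$C_i=\operatorname{conv}\{x_i:x\in F\},\qquad g_i(z)=\max_{c\in C_i}\{f_i(c)-(L+1)\lambda(c-z)\}.$$
The function $g_i$ is increasing and $(L+1)$-Lipschitz. It is concave because the expression in braces is jointly concave in $(c,z)$.

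If $c$ attains this maximum and $y=c\wedge z$, then $\lambda(c-z)=\lambda(c-y)=\|c-y\|$. Since $f_i(c)\le f_i(y)+L\|c-y\|$, we get
$$g_i(y)=g_i(z),\qquad f_i(z)-g_i(z)\ge\big(f_i(z)-f_i(y)\big)+\|c-y\|. \tag{5.3}$$
Both terms on the right are nonnegative. In particular $g_i\le f_i$, with equality on $C_i$, and $g_i(0)=0$. Hence $\bar u=u+\kappa g$ belongs to $\mathcal C$, and $d_s(u,\bar u)\le r$.

Let $u'\in\mathcal C$ and $d_w(u',\bar u)\le\alpha r$. Then $|u'_i-f_i-\kappa g_i|\le\delta$ on $Z$. Evaluation on $F$ gives $W_{u'}(\theta)\ge(1+\kappa)W_f(\theta)-3\delta$. If $x\in K$ and $\theta\cdot u'(x)\ge W_{u'}(\theta)-\delta$, it follows that
$$(1+\kappa)W_f(\theta)-4\delta\le\theta\cdot u'(x)\le(1+\kappa)W_f(\theta)-\kappa\sum_i\theta_i(f_i-g_i)(x_i)+\delta.$$
When $\min_i\theta_i\ge1/k$, this yields $(f_i-g_i)(x_i)\le5/(7k)$ for every $i$. By (5.3), there are $y_i\in[0,x_i]$ with
$$\operatorname{dist}(y_i,C_i)\le\frac5{7k},\qquad u'_i(x_i)-u'_i(y_i)\le\frac5{7k}+2\delta\le\frac1k.$$
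Thus $u'$ has (P5) with $C=\prod_iC_i$, and $u'\notin E$. □

*Proof of Theorem 5.1.* In view of Lemmas 5.2–5.4, the first assertion follows once we show that (P3) fails only on a porous set. Averaging positive norming functionals gives $f\in X_+^*$ with $\|f\|\le1$ and $f(e_i)\ge\|e_i\|/n$ for all $i$. Given $u$ and $r$, put $\bar u_j=u_j+rf$. If $d_w(u',\bar u)\le r/(2n)$, then
$$\lim_{s\to\infty}u'_j(se_i)/s\ge r\|e_i\|/(2n)>0.$$

For the converse, take a norm bounded, increasing, nonconvergent sequence $(h_k)$ in $X_+$. Let $Z=Z_1$ be the closure of $\bigcup_k[0,h_k]$. This is a technology, and $z\vee h_k\in Z$ whenever $z\in Z$.

No $z\in Z$ majorizes all the $h_k$. Indeed, for such a $z$ and any $y\in[0,h_k]$, we would have $0\le z-h_l\le z-y$ for $l\ge k$. Since $y$ can be taken arbitrarily close to $z$, this would force $h_l\to z$.

An equilibrium bundle maximizes $u$ on $Z$, because $Z$ is contained in the budget set. So every profile with an equilibrium belongs to one of the sets
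$$E_{kl}=\{u\in\mathcal C:u\text{ has a maximizer }z\text{ on }Z\text{ with }\lambda(h_k-z)\ge1/l\}.$$
Given $u$ and $r$, put $\bar u(y)=u(y)+r(\|h_k\|-\lambda(h_k-y))$, so that $\bar u\in\mathcal C$ and $d_s(u,\bar u)\le r$. Let $R=1+\sup_{z\in Z}\|z\|$. If $d_w(u',\bar u)\le r/(3lR)$, $z\in Z$ and $\lambda(h_k-z)\ge1/l$, then
$$u'(z\vee h_k)-u'(z)\ge\frac rl-\frac{2r}{3l}>0.$$
Hence $u'\notin E_{kl}$, and each $E_{kl}$ is porous. □

**Remark 5.5.** The first case of Theorem 5.1 includes $\ell_\infty$ and $L_\infty$. The second includes production sets in $L_1$ that are not weakly compact. We do not know whether σ-Dedekind completeness can be omitted in the first case, for instance when $X=C[0,1]$.
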